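# First-order Variable Elimination in the Limit: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Starting from the lifted elimination method of de Salvo Braz, Roth and Amir [BRA], for which a valid ordering need not exist, this paper determines which model structures guarantee one in the limit. We consider fixed parfactor models in normal form, of any arity and with self-joins and disequalities, over populations that grow linearly with $n$. A decidable feature of the structure, which we call a *self-crossing*, separates two cases. Without it, every consistent model is within $e^{-\Omega(n)}$ in total variation of a fixed directed model that has hidden predicates and a valid ordering. Every first-order query then converges exponentially fast. With it, some choice of finite ranges, idle logical variables and positive potentials makes the marginal of a single atom fail to converge.

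## 1 Introduction

A first-order probabilistic model describes a population of any size with a few assertions. One would like the cost of a query to depend on those assertions and not on the population. Poole [Poo03] proposed summing out all instances of a parameterized random variable at once. De Salvo Braz, Roth and Amir [BRA] showed that this step, known as inversion, needs a one-to-one correspondence between the eliminated variables and the factors containing them. They argued that an ordering meeting this condition can always be found, and left bounded approximation as future work.

Such an ordering need not exist, and later algorithms add counting [BAR05] and group inversion [TFV+12]. For plated factor graphs, elimination stops where two plates cross [OBJ+19]. Counting handles some crossings at a cost that grows with the population. It does not handle the parfactor

$$\phi(r(X,Y),\,s(Y,Z),\,t(X,Z)),\tag{1}$$

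whose exact complexity was posed as an open problem in [BVGS15].

A related line of work asks how answers change as the population grows [PBK+14]. Broad classes of directed models have limits [Jae98], and *projective* models give answers that do not change at all [JS18]. For undirected models, the published convergence theorems that we know concern special languages or special formulas [Kop25, TK26a, TK26b]. Independence of the population size is also known for the most probable world of *single occurrence* models [MGGS14].

This paper connects the two questions. We give an approximate operation that eliminates all variables of highest arity together and replaces them with hidden variables of lower arity. If the structure has no self-crossing, the operation can be repeated until nothing is left, with exponentially small total error. This covers (1) with arbitrary potentials, with or without disequalities. It also covers all single occurrence models and many models with self-joins. For every other structure we construct a model whose marginals have no limit. So the structures that guarantee convergence are exactly those that guarantee a valid ordering up to exponentially small error.

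Two ingredients are borrowed. Our dominant boxes extend the dominant patterns of spin systems [EG12, JK20] and resemble the extremal templates of [FOU18]. We also remove correlations by conditioning, as in [Mon08, RT12]. The difficulty is that the number of dominant phases grows with $n$, and that a general entropy estimate for arity $r$ leaves an error $o(n^r)$ in $\log Z$, where we need $o(1)$. We show that the phases themselves form a model of lower arity. We then make each error term small relative to the number of defects.

## 2 Examples and motivation

### 2.1 Why a valid ordering need not exist

Let $\phi(p(X),q(Y))$ be 0 when both atoms are true and 1 otherwise, with $n$ values for each logical variable. The group $\{p(X),q(Y)\}$ contains all logical variables, but summing it out once per factor gives $3^{n^2}$. The partition function is in fact $2^{n+1}-1$.

The model is nevertheless within $2^{-n}$ of a simple one: choose $p$ or $q$ with a fair coin, make the chosen predicate false everywhere, and give the other independent fair values. This model has a valid ordering.

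### 2.2 Eliminating a group approximately

Take (1) with three types of size $n$, and let $\phi$ forbid only the case of three true atoms. The largest product sets of allowed values have size 4, with one atom *silent* (forced to be false) and the other two free.

Now choose silent atoms globally, so that each factor has exactly one. Fixing $Z$ shows that the indicator of silence for $r(X,Y)$ is a function of $X$ plus a function of $Y$. Being Boolean, it depends on at most one argument, and the same holds for $s$ and $t$. So one type is selected, and each of its individuals is silent in one of its two relations. There are $3\cdot2^n-3$ such choices, and they are described by a *unary* hidden predicate. Theorem 3.3 shows that nothing else matters:

$$Z_n=3\cdot 2^{2n^2+n}\,(1+O(e^{-cn})),\qquad P_n(r(a,b))=\tfrac13+O(e^{-cn}).$$

### 2.3 A condition for elimination in the limit

The reasoning above lets every factor be optimal at once. This can fail for $\phi(p(X),p(Y))$, since three Boolean values cannot be pairwise different. Not every self-join causes such a conflict. In

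$$\phi(f(X,Y),f(Y,X),q(Z))\qquad\text{and}\qquad\phi(p(X,Y,Z),p(Y,X,W)),$$

with all variables distinct, $X$ and $Y$ always travel together and act as one composite individual. In the second parfactor an individual can move from $Z$ to $W$, but only if $X$ and $Y$ are exchanged too. Both parfactors satisfy the following condition, which is made precise in Definition 3.3.

**Condition 2.1.** *No inseparable group of individuals can be carried, through shared atoms, to different logical variables of the same parfactor while the other individuals that always accompany it return to their places.*

## 3 Formalization

### 3.1 Basic Definitions

#### 3.1.1 Syntax

There are finitely many types. Type $t$ has $\alpha_tn+\beta_t$ individuals, for fixed integers $\alpha_t\ge1$ and $\beta_t$. Throughout, $n$ is sufficiently large, and $c,C$ denote positive constants that do not depend on $n$. *Permutations* preserve types and move finitely many individuals.

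**Definition 3.1.** A *parseq* is a nonempty sequence of atoms in normal form: there are no constants, no atom repeats a logical variable, and distinct logical variables denote distinct individuals. A *structure* is a finite set of parseqs.

A *model* over a structure gives each predicate a finite range and consists of finitely many parfactors. Each parfactor is a non-negative potential on one of the parseqs. As in [BRA], it may have further logical variables that occur in no atom. We call these *idle*.

Any model with equality and disequality constraints can be put in this form by splitting on equalities and absorbing constants into predicate names. For a single occurrence model, we first give each class of linked arguments its own type. Each parseq then has at most one logical variable per type.

#### 3.1.2 Semantics

The weight of a world is the product of all ground factors, $Z_n$ is the total weight, and $P_n$ is the resulting distribution. Models are assumed *consistent*, meaning that $Z_n>0$ for large $n$.

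**Definition 3.2.** A *layered model* $Q$ has the original predicates and finitely many hidden ones, all with finite ranges. It visits the sets $I$ of individuals in order of size. The atoms whose arguments are exactly $I$ are drawn jointly, with fresh randomness, given the atoms on proper subsets of $I$. The tables depend neither on $n$ nor on the names of individuals. We write $Q_n$ for the law of the original atoms.

Decreasing $|I|$ is a valid ordering for a layered model, because each group of atoms then occurs only in its own table. A ground query can be answered on the individuals it mentions.

#### 3.1.3 Self-crossings

Ground the structure over infinite populations. The *nodes* are the ground atoms and the instances of parseqs, and each instance is joined to its atoms.

**Definition 3.3.** A *trail of* an individual $x$ is a connected component of the subgraph of nodes containing $x$. The *core* of a trail is the set of individuals common to all its nodes. Its *block* is the set of individuals of which it is a trail, and its *context* is the rest of the core.

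A *self-crossing* is a trail containing two instances of one parseq that put each context individual in the same logical variable, but put the block in different sets of logical variables.

To follow a tuple of individuals along a path, it suffices to remember the current predicate or parseq and the positions that the tuple occupies. Cores, blocks and self-crossings can therefore be found by reachability in a finite graph.

### 3.2 The dichotomy

**Theorem 3.1.** *Fix a structure and the population sizes $\alpha_tn+\beta_t$.*

*(a) Suppose there is no self-crossing. For every consistent model over the structure there are a layered model $Q$, a polynomial $g$ and $c>0$ such that*

$$\|P_n-Q_n\|_{TV}=O(e^{-cn}),\qquad Z_n=e^{g(n)}(1+O(e^{-cn})).$$

*If the potentials are rational, then $Q$ has rational tables, and $Q$ and $g$ are computable.*

*(b) Suppose there is a self-crossing. Then some model over the structure, with suitable finite ranges and idle variables and with strictly positive rational potentials, has a ground atom whose marginal does not converge.*

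**Corollary 3.1.** *In case (a), the probability of every first-order sentence, possibly mentioning individuals, converges with error $e^{-\Omega(n)}$. For rational potentials the limit is rational and computable.*

*Proof.* We apply the extension argument of [Fag76] to $Q$. The *diagram* of a set $I$ lists all original and hidden atoms on its subsets. Given this diagram, its extensions by different individuals of one type are independent and identically distributed. So, with probability $1-O(e^{-cn})$, every set of bounded size realizes every one-point extension of positive probability. On this event, induction on formulas shows that truth is a computable function of the diagram of the free variables and mentioned individuals. The law of that diagram does not depend on $n$. □

For a fixed model and query, additive error $\epsilon$ thus has a cost bounded independently of $n$: return the limit unless $n=O(\log(1/\epsilon))$, and enumerate worlds in that case.

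Part (b) is proved in Appendix D. We now give the lower-level results behind part (a), leaving their proofs for Appendices A–C.

### 3.3 Systems

Consider $k$ *plates*, each with a nonzero *shape* that specifies a number of individuals of each type. For $U\subseteq[k]$, a *$U$-face* is a family $(u_i)_{i\in U}$ of pairwise disjoint sets of individuals, where $u_i$ has the shape of plate $i$. Its *dimension* $d(U)$ is its number of individuals, and its *subfaces* are its subfamilies. A *cell* is a $[k]$-face. The number $n_U$ of $U$-faces is a polynomial in $n$ of degree $d(U)$, with leading coefficient $\gamma_U>0$.

**Definition 3.4.** A *system of level $r$* has a variable with finite range $\Omega_U$ on each $U$-face with $d(U)\le r$. In a world $\omega$, the *state* $\omega[u]$ of a face lists the values on its subfaces. The system specifies a nonempty set of *allowed* cell states. For $d(U)\le r$ it also assigns to each $U$-state an *energy* $h_U$, which is a polynomial in $n$. We require that

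$$h(s):=\sum_{d(U)\le r}n_Uh_U(s)=O(n^r)\quad\text{for every allowed cell state }s.$$

A world is *allowed* if all its cells are. Its weight is then

$$W(\omega)=\exp\sum_U\sum_u h_U(\omega[u])=\exp\big(\operatorname{avg}_x h(\omega[x])\big),$$

where $x$ ranges over cells. Other worlds have weight zero. We again write $Z_n$ and $P_n$.

**Theorem 3.2.** *Let the structure have no self-crossing, and fix an ordering of each finite set of individuals. Then the ground atoms of any model can be grouped into the variables of a system, preserving weights. The system does not depend on the orderings, and the grouping commutes with permutations applied to both individuals and orderings.*

We will need to *name* a finite set $J$ of individuals. For each plate $i$, and each $T\subseteq J$ that fits within its shape without filling it, create a plate $(i,T)$ with the remaining shape. The *unnamed part* of an old face $u$ is the new face formed by the nonempty sets $u_i\setminus J$, on the plates $(i,u_i\cap J)$. A new variable lists the old variables with a given unnamed part, and their energies are added.

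A new cell *contains* the old cells whose unnamed parts are its subfaces, one for each pattern $(u_i\cap J)_i$. It is allowed if all of them are. Every old cell is contained in a new one, so worlds and weights are unchanged. The level is still $r$, because an allowed cell energy is the log-weight of the world having that state in every cell.

### 3.4 Doing away with a level

Let $r\ge1$. Faces of dimension $r$ are *top* faces, and $S$ always ranges over the sets with $d(S)=r$. There may be none. Write a cell state as $(\ell,a)$, where $a=(a_S)$ lists the top values. Write the coefficient of $n^r$ in $n_Sh_S$ as $\gamma_S\log w_S(\ell,a_S)$, and let $b(\ell)$ be the coefficient of $n^r$ in the rest of $h$. On allowed states,

$$h(\ell,a)=n^r\Big(b(\ell)+\sum_S\gamma_S\log w_S(\ell,a_S)\Big)+O(n^{r-1}).\tag{2}$$

We usually omit $\ell$ from $w_S$. Put $w_S(B)=\sum_{a\in B}w_S(a)$, and let $\pi_B$ be the law on $B$ proportional to $w_S$.

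**Definition 3.5.** A *box* $(\ell,B)$ has a nonempty set $B_S\subseteq\Omega_S$ in place of each top value. It is *safe* if all states in it are allowed. Its *value* is

$$\operatorname{val}(\ell,B)=b(\ell)+\sum_S\gamma_S\log w_S(B_S).$$

Let $\theta$ be the largest value of a safe box. The safe boxes attaining it are *dominant*.

A *scheme* $\sigma$ assigns a value to each lower face and a nonempty set $A(e)$ to each top face $e$. It is *perfect* if the box $\sigma[x]$ of every cell is dominant.

Enlarging a set increases the value, which gives the following property.

**(M)** *In a dominant box, $B_S$ consists of exactly the values that are allowed together with $\ell$ and every choice from the other sets. In particular, the rest of the box determines $B_S$.*

Fix a cell $y$ and name its individuals $J$. The *labels* $L$ of a scheme are all its entries except the sets on top faces disjoint from $J$. Grouped by unnamed part, the labels lie on faces of dimension below $r$.

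For a top face $e$ disjoint from $J$, let $e\vee y$ be the cell that agrees with $e$ on its plates and with $y$ elsewhere. All other entries of this cell are labels on proper subfaces of $e$. Let $A_L(e)$ be the unique set that makes the cell dominant, or $\Omega_S$ if there is none. For $e$ meeting $J$, let $A_L(e)$ be its label. This *decodes* labels into a scheme.

**Theorem 3.3.** *The labels of perfect schemes are the allowed worlds of a system of level $r-1$, the* derived system. *Its partition function $Z'_n$ satisfies*

$$Z_n=e^{\theta n^r}Z'_n\,(1+O(e^{-cn})).$$

*Draw $L$ from the derived system, and then draw each top variable independently from $\pi_{A_L(e)}$. The resulting law is within $O(e^{-cn})$ of $P_n$ in total variation.*

*Proof of Theorem 3.1(a).* Apply Theorem 3.2. A system of level 0 has one variable and constant energies on allowed states, so iterating Theorem 3.3 gives the formula for $Z_n$.

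Call a law *directed* if each face has a finite hidden variable that determines its system variable and is drawn, given those on its proper subfaces, from a table depending only on $U$. We show by induction on the level that every system is exponentially close to a directed law. Level 0 is immediate.

Let $Q'$ be such a law for the derived system. A cell of $Q'$ is allowed with probability 1, since this probability is independent of $n$ and tends to 1. Run the procedure of Theorem 3.3 with $Q'$, on infinite populations, to obtain $\widetilde Q$. Its restriction to the $n$th population is within $O(e^{-cn})$ of $P_n$. Its finite marginals are therefore limits of those of $P_n$, so it is symmetric in all individuals, including those in $J$. Hence we may replace $\widetilde Q$ by its restriction to unnamed individuals. That restriction uses only the plates $(i,\emptyset)$. It is directed, since $\pi_{A_L(e)}$ depends only on labels on proper subfaces of $e$.

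To obtain a layered model, choose the orderings in Theorem 3.2 independently and uniformly for all sets having the shape of a plate. Record them and the face variables in hidden predicates.

Finally, suppose the potentials are rational. Ratios of weights of allowed worlds are then rational, and derived systems inherit this property (Appendix B). Two probabilities of $\pi_{B_S}$ in a safe box have the same ratio as the weights of two allowed worlds that differ at one face. So all tables are rational. All energy coefficients and values of safe boxes are rational combinations of logarithms of rationals, which can be compared exactly. Every step is therefore computable. □

## 4 Conclusion

Valid orderings do not always exist, but one structural condition decides whether they always exist in the limit. The same condition decides whether marginals always converge.

The result has limits. The hidden ranges may grow exponentially at each level, and we have not optimized the constants. The negative half uses finite ranges and idle variables, and it does not classify individual models with a self-crossing. Populations that grow at unrelated rates are left open.

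## References

[BAR05] R. de Salvo Braz, E. Amir and D. Roth. Lifted first-order probabilistic inference. In *IJCAI*, 2005.

[BRA] R. de Salvo Braz, D. Roth and E. Amir. First-order probabilistic inference revisited. Draft, University of Illinois.

[BVGS15] P. Beame, G. Van den Broeck, E. Gribkoff and D. Suciu. Symmetric weighted first-order model counting. In *PODS*, 2015.

[EG12] J. Engbers and D. Galvin. H-coloring tori. *J. Combin. Theory Ser. B*, 102, 2012.

[Fag76] R. Fagin. Probabilities on finite models. *J. Symbolic Logic*, 41, 1976.

[FOU18] V. Falgas-Ravry, K. O'Connell and A. Uzzell. Multicolour containers, extremal entropy and counting. arXiv:1801.05195.

[Jae98] M. Jaeger. Convergence results for relational Bayesian networks. In *LICS*, 1998.

[JK20] M. Jenssen and P. Keevash. Homomorphisms from the torus. arXiv:2009.08315.

[JS18] M. Jaeger and O. Schulte. Inference, learning, and population size: projectivity for SRL models. arXiv:1807.00564.

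[Kop25] V. Koponen. Domain size asymptotics for Markov logic networks. arXiv:2509.04192.

[Lov79] L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory*, 25, 1979.

[MGGS14] H. Mittal, P. Goyal, V. Gogate and P. Singla. New rules for domain independent lifted MAP inference. In *NIPS*, 2014.

[Mon08] A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications*, 19, 2008.

[OBJ+19] F. Obermeyer et al. Tensor variable elimination for plated factor graphs. In *ICML*, 2019.

[PBK+14] D. Poole, D. Buchman, S. M. Kazemi, K. Kersting and S. Natarajan. Population size extrapolation in relational probabilistic modelling. In *SUM*, 2014.

[Poo03] D. Poole. First-order probabilistic inference. In *IJCAI*, 2003.

[RT12] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

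[TFV+12] N. Taghipour, D. Fierens, G. Van den Broeck, J. Davis and H. Blockeel. Lifted variable elimination: a novel operator and completeness results. arXiv:1208.3809.

[TK26a] Y. Tousinejad and V. Koponen. Random coloured digraphs defined by a Markov logic network. arXiv:2606.23715.

[TK26b] Y. Tousinejad and V. Koponen. Exponential random graph models with soft clique constraints. arXiv:2608.30869.

## A From Structures to Systems

*Proof of Theorem 3.2.* The blocks of the trails through a node partition its individuals. If $x$ is in the core of a trail $C$, then $C$ lies within a trail of $x$. So the context of $C$ is the union of the blocks of its *ancestors*, the trails that strictly contain it. An ancestor has a strictly smaller core.

An *ordered trail* is a trail with an ordering of its block and of each ancestor's block. Orderings always list types in a fixed order. Ordered trails have finitely many orbits under permutations. Take these orbits as plates, each with the shape of its block. The chosen orderings then assign a plate to every trail.

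We claim that distinct trails through an instance $f$ have distinct plates. Otherwise, choose a counterexample $C\ne C'$ with smallest core, and let the permutation $\psi$ map ordered $C$ to ordered $C'$. Each ancestor of $C$ and its image pass through $f$ and have the same plate, so they are equal by minimality. Since $\psi$ preserves the ordering of the ancestor's block, it fixes that block pointwise. Thus $\psi$ fixes the context of $C$ pointwise. Both $f$ and $\psi^{-1}f$ lie in $C$, and the latter holds the block of $C$ where $f$ holds the block of $C'$. This is a self-crossing, which proves the claim.

Every node therefore sits on a face, formed by the blocks and plates of its trails. The trails through an atom also pass through each adjacent instance, so the atom sits on a subface of that instance's face.

Whether a node sits on a given face depends only on the node, the plates and the ordered blocks, and is invariant when these are permuted together. Permutations act transitively on ordered $U$-faces. Hence all $U$-faces carry identical finite lists of atoms and instances, compatibly with taking subfaces and whatever the orderings are.

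Let $\Omega_U$ be the joint range of the atoms on a $U$-face. Idle variables raise potentials to polynomial powers. So the logarithm of the product of the factors on the face is a polynomial $h_U$ whenever that product is positive. Put $h_U=0$ otherwise. Allow the cell states in which all factors are positive, and choose $r$ at least as large as every dimension and the degree of every cell energy. □

## B The Derived System

Suppose that $a,a'\in B_S$ in a safe box. Two allowed states that differ only at $S$ have energies differing by $O(n^r)$. Hence the polynomial $h_S(a)-h_S(a')$ is constant, and it equals $\log w_S(a)-\log w_S(a')$. It follows that

$$h_S(B_S):=\log\sum_{a'\in B_S}e^{h_S(a')}=h_S(a)-\log\pi_{B_S}(a)$$

is a polynomial. Use these terms to define the energy of a safe box. For every state in the box,

$$h(\ell,a)=h(\ell,B)+\sum_Sn_S\log\pi_{B_S}(a_S),\qquad h(\ell,B)=n^r\operatorname{val}(\ell,B)+O(n^{r-1}).\tag{3}$$

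The worlds inside a perfect scheme $\sigma$ have total weight $W(\sigma)=\exp(\operatorname{avg}_xh(\sigma[x]))$. Among them, the top variables are independent with laws $\pi_{A(e)}$.

**Lemma B.1.** *There is a system of level $r-1$ whose allowed worlds are the labels of perfect schemes, with weights $e^{-\theta n^r}W(\sigma)$.*

*Proof.* Allow a new cell state if all old cells it contains are dominant after decoding. By (M), decoding is a bijection from allowed label worlds to perfect schemes.

The log-weight is a sum over old faces. Lower faces and top faces meeting $J$ already contribute energies on new faces of dimension below $r$. For an unnamed $S$-face $e$, dominance of $e\vee y$ gives

$$n_Sh_S(A(e))=\theta n^r-\sum_{U\ne S}n_Uh_U(\sigma[e\vee y])+O(n^{r-1}).$$

Take the polynomial quotient by $n_S$. This operation is linear and removes the last term. It expresses $h_S(A(e))$ as a sum of polynomials, each determined by the label state of one proper subface of $e$. The number of unnamed $S$-faces containing such a subface is a polynomial in $n$, so these terms also become energies of lower faces. Terms left undefined on disallowed states are set to 0. Finally, subtract $\theta n^r$ from the energy of the empty face.

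Let $s'$ be an allowed new state. For each pattern $\tau$, let $s'_\tau$ be its box with that pattern, and let $p_\tau$ be the fraction of old cells with that pattern. Evaluating the constant world with state $s'$ gives

$$h'(s')=\sum_\tau p_\tau\big(h(s'_\tau)-\theta n^r\big)=O(n^{r-1}).\tag{4}$$

A constant dominant scheme shows that allowed states exist. □

Fix $p>0$ that is at most every $w_S(\ell,a)/w_S(\ell,\Omega_S)$. The *closure* of an allowed world is the scheme with the same lower values in which $A(e)$ consists of all values that can replace $\omega(e)$ and leave the world allowed.

**Lemma B.2.** *The allowed worlds with perfect closure have total weight $e^{\theta n^r}Z'_n(1-O(e^{-cn}))$.*

*Proof.* A world lies inside its closure, which gives the upper bound.

Conversely, draw a world inside a perfect $\sigma$. All values of $A(e)$ belong to its closure. By (M), a value outside $A(e)$ is rejected by any given cell through $e$ with probability at least $p^{2^k}$. If cells have no other top faces, rejection is certain. Otherwise, there are $\Omega(n)$ cells through $e$ that are disjoint outside $e$, and they reject independently. By a union bound, the closure equals $\sigma$ with probability $1-O(e^{-cn})$. □

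## C The Error of One Elimination

### C.1 Two inequalities on a single cell

For a law $\nu$ on $\Omega_S$, put $B(\nu)=\{a:\nu(a)>p/2\}$. This set is nonempty. We write $H$ for entropy and $KL$ for relative entropy.

**Lemma C.1.** *If $A\neq\emptyset$ and $z=\nu(\Omega_S\setminus A)$, then*

$$H(\nu)+E_\nu\log w_S-\log w_S(A)\le-c\,\mathbf 1[B(\nu)\ne A]+Cz\log(e/z).$$

*Proof.* Splitting on membership in $A$ shows that the left side is $-(1-z)KL(\nu(\cdot\mid A)\,\|\,\pi_A)+O(z\log(e/z))$. If $z$ is small and $B(\nu)\ne A$, this divergence is bounded away from zero. If $z$ is not small, enlarge $C$. □

For laws $\nu=(\nu_S)$, define

$$G(\ell,\nu)=b(\ell)+\sum_S\gamma_S\big(H(\nu_S)+E_{\nu_S}\log w_S\big).$$

Let $\zeta(\ell,\nu)$ be the probability of a disallowed state under the product of these laws. Put $D(\ell,\nu)=1$ if the box $(\ell,B(\nu))$ is not dominant, and $D(\ell,\nu)=\sum_S\nu_S(\Omega_S\setminus B(\nu_S))$ otherwise.

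**Lemma C.2.** *For all large $\lambda$, $\;G-\lambda\zeta/2\le\theta-cD+Ce^{-c\lambda}$.*

*Proof.* When $\zeta=0$, the supports form a safe box $B$, and $G=\operatorname{val}(\ell,B)-\sum_S\gamma_SKL(\nu_S\|\pi_{B_S})\le\theta$. Equality holds only at the finitely many points where $\nu=\pi_B$ and $B$ is dominant. The region where $B(\nu)$ is dominant contains a neighborhood of these points. Outside that region, compactness gives $G-\lambda\zeta/2\le\theta-c$ for large $\lambda$.

Inside the region, put $z=\max_S\nu_S(\Omega_S\setminus B(\nu_S))$. Then $D\le Cz$, property (M) gives $\zeta\ge cz$, and Lemma C.1 gives $G\le\theta+Cz\log(e/z)$. The maximum over $z$ of $Cz\log(e/z)+Cz-c\lambda z/2$ is exponentially small in $\lambda$. □

### C.2 The entropy bound

The induction must also handle worlds that violate the constraints. In a system of level $r$, let $\hat h=h$ on allowed states and $\hat h=-n^{r+1/2}$ on the others. For any random world with a permutation-invariant law, and any cell $x$, define

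$$F(\omega)=H(\omega)+E\,\hat h(\omega[x]).$$

When $\omega$ has law $P_n$, this equals $\log Z_n$. Write $F'$ for the same functional in the derived system.

**Lemma C.3.** *For $r\ge1$ and every invariant random world $\omega$, there is an invariant random label world $L$ with*

$$F(\omega)\le\theta n^r+F'(L)+O(1/n).$$

*The error is uniform in the law of $\omega$.*

*Proof.* Consider schemes with the same lower values as $\omega$. A cell is *defective* for such a scheme if its box is not dominant or does not contain $\omega[x]$. Choose $\sigma$ uniformly among the schemes with the fewest defective cells, and let $L$ be its labels. The pair $(\omega,\sigma)$ is invariant under all permutations. Put

$$\varepsilon=P(x\text{ is defective})+n^{-r-1},\qquad \xi=P(\omega[x]\text{ is disallowed}),\qquad\lambda=n^{1/4}.$$

*Step 1: energy.* With probability $1-O(\varepsilon)$, a given new cell contains no defective old cell. In that case it is allowed and decodes to $\sigma$. By (4) and invariance,

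$$E\,\hat h'=E\big[(h(\sigma[x])-\theta n^r)\,\mathbf 1[x\text{ is not defective}]\big]+O(\varepsilon n^{r-1/2}).$$

Let $T_S=\log w_S(\omega(x_S))-\log w_S(A(x_S))$, which is bounded. Consider the difference

$$\hat h(\omega[x])-n^r\operatorname{val}(\sigma[x])-\sum_Sn_ST_S.$$

On a nondefective cell it equals $h(\sigma[x])-\theta n^r$, by (3). On an allowed defective cell it is $O(n^{r-1})$, by (2). On a disallowed cell it is at most $-\lambda n^r$. Since $H(\omega)\le H(L)+H(\omega\mid L)$,

$$F(\omega)\le F'(L)+H(\omega\mid L)+\sum_Sn_SET_S+n^r\big(E\operatorname{val}(\sigma[x])-\lambda\xi\big)+O(\varepsilon n^{r-1/2}).\tag{5}$$

*Step 2: one face.* Let $\mathcal G$ be any information that includes $L$, and let $\nu_e$ be the conditional law of the top variable $\omega(e)$ given $\mathcal G$. We have $A_L(e)=A(e)$ unless $e$ is unnamed and $e\vee y$ is defective. Hence $P(A_L(e)\ne A(e))\le\varepsilon$ and $P(\omega(e)\notin A_L(e))\le2\varepsilon$. Apply Lemma C.1 to $A_L(e)$ and average, using concavity and $\varepsilon\ge n^{-r-1}$:

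$$H(\omega(e)\mid\mathcal G)+ET_S\le-c\,P\big(B(\nu_e)\ne A(e)\big)+O(\varepsilon\log n).\tag{6}$$

*Step 3: conditioning.* For $m\le M=\lfloor\sqrt n\rfloor$, call a face *fresh* if it avoids $J$ and the first $m$ unnamed individuals of each type. Let $\mathcal G_m$ consist of $L$ and the top variables on faces that are not fresh. For a fresh $S$-face $e$, put

$$\delta_S(m)=H(\omega(e)\mid\mathcal G_m)+ET_S.$$

This is independent of $e$, nonincreasing in $m$, and at most $O(\varepsilon\log n)$. Only $O(n^{r-1/2})$ top faces are not fresh. Reveal them first and apply (6) to them with $\mathcal G=L$. Subadditivity of entropy gives

$$H(\omega\mid L)+\sum_Sn_SET_S\le n^r\sum_S\big(\gamma_S+O(n^{-1/2})\big)\delta_S(m)+o(\varepsilon n^r).\tag{7}$$

If some $\delta_S(M)\le-\varepsilon\log^2n$, the lemma follows from (5) and (7), since $E\operatorname{val}(\sigma[x])\le\theta+O(\varepsilon)$.

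We may therefore assume $|\delta_S(m)|\le\varepsilon\log^2n$ for all $S$ and all $m\le M$. Let $K$ be the dimension of a cell. By telescoping, some $m\le M-K$ satisfies

$$\eta:=\sum_S\big(\delta_S(m)-\delta_S(m+K)\big)=O(\varepsilon n^{-1/2}\log^2n).$$

Fix this $m$ and a fresh cell $x$. Let $\ell$ be its lower state, and let $\nu$ list the conditional laws of its top variables given $\mathcal G_m$. When (7) is substituted in (5), the terms $\log w_S(A(x_S))$ cancel, leaving

$$F(\omega)\le F'(L)+n^r\big(EG(\ell,\nu)-\lambda\xi+o(\varepsilon)\big).\tag{8}$$

*Step 4: independence.* Every top face of $x$ other than $x_S$ contains an individual of $x$ outside $x_S$. Choose a permutation that fixes $J$ and the first $m$ unnamed individuals of each type, moves those outside individuals into the next $K$ positions, and moves $x_S$ beyond these positions. It preserves the joint law and the information $\mathcal G_m$. So the conditional mutual information between $\omega(x_S)$ and the other top variables of $x$ is at most $\delta_S(m)-\delta_S(m+K)$.

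By the chain rule, the conditional joint law $\mu$ of these variables satisfies $E\,KL(\mu\|\bigotimes_S\nu_S)\le\eta$. The variational inequality for relative entropy gives

$$\mu(\text{disallowed})+KL\big(\mu\,\|\,\textstyle\bigotimes_S\nu_S\big)\ge-\log\big(1-(1-e^{-1})\zeta\big)\ge\zeta/2.$$

Thus $\xi\ge E\zeta/2-\eta$. Since $\lambda\eta=o(\varepsilon)$ and $e^{-c\lambda}=o(\varepsilon)$, Lemma C.2 turns (8) into

$$F(\omega)\le F'(L)+n^r\big(\theta-c\,ED+o(\varepsilon)\big).\tag{9}$$

*Step 5: minimality.* Form a competing scheme that uses $B(\nu_e)$ on fresh top faces and $A(e)$ on the others. A fresh cell is defective for it with probability at most $ED$.

By (6) and the bound on $|\delta_S(m)|$, a fresh face has $P(B(\nu_e)\ne A(e))=O(\varepsilon\log^2n)$. So each cell that is not fresh is defective with probability $O(\varepsilon\log^2n)$. Such cells form a fraction $O(n^{-1/2})$ of all cells.

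The competing scheme has at least as many defective cells as $\sigma$. Therefore $ED\ge\varepsilon-n^{-r-1}-o(\varepsilon)$. In (9), the resulting term $-c\varepsilon$ absorbs all the $o(\varepsilon)$ errors, and the lemma follows. □

**Lemma C.4.** *In every system, $F(\omega)\le\log Z_n+o(1)$ uniformly, and $\log Z_n$ is a polynomial in $n$ plus $o(1)$. If $r\ge1$, the closure is perfect with probability $1-o(1)$ under $P_n$.*

*Proof.* At level 0, $Z_n$ is constant and $F\le\log(Z_n+O(e^{-\sqrt n}))$. For $r\ge1$, Lemma C.3, induction and Lemma B.2 give

$$F(\omega)\le\theta n^r+\log Z'_n+o(1)\le\log Z_n+o(1).$$

Taking $\omega$ with law $P_n$ shows that $\log Z_n=\theta n^r+\log Z'_n+o(1)$. The last claim now follows from Lemma B.2. □

### C.3 From vanishing to exponential error

*Proof of Theorem 3.3.* Fix a cell $x$ and a box $(\ell,B)$ that is not dominant. The closure has this box at $x$ exactly when:

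- the lower state of $x$ is $\ell$;
- each $a\in B_S$ is accepted by every cell through $x_S$;
- each $a\notin B_S$ is rejected by some witness cell through $x_S$.

There are polynomially many choices of witnesses, and they fall into boundedly many classes under permutations. Fix one choice and call the resulting event $E$. After naming the individuals of $x$ and of the witnesses, $E$ is a restriction on the allowed cell states. So $E$ is either impossible or defines another system of level $r$.

In the latter case, Lemma C.4 gives $P_n(E)=e^{q(n)+o(1)}$ for a polynomial $q$. The same lemma gives $P_n(E)\to0$, so $q(n)\to-\infty$. Hence $P_n(E)=O(e^{-cn})$.

A union bound over witnesses, boxes and cells shows that the closure is perfect with probability $1-O(e^{-cn})$. Lemma B.2 now gives the formula for $Z_n$. The sampling procedure gives each world with perfect closure probability at least

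$$\frac{W(\omega)}{e^{\theta n^r}Z'_n}=(1-O(e^{-cn}))P_n(\omega),$$

which proves the bound in total variation. □

## D Self-crossings

*Proof of Theorem 3.1(b).* Let $C$ be a self-crossing. A permutation taking one of its two instances to the other, which we call $f$, fixes the context pointwise. It maps $C$ to a different trail $C'$ through $f$. The blocks of $C$ and $C'$ are disjoint.

*The interaction graph.* A permutation that fixes the core of $C$ pointwise fixes $C$. Indeed, an individual outside the core is absent from some node of $C$, so exchanging it with another individual absent from that node preserves $C$. These exchanges generate all the permutations in question.

Partition the orbit of $C$ into *families*. Two trails are in the same family if a permutation fixing the context of one pointwise maps it to the other. Call two trails of a family *adjacent* if their blocks are disjoint. By the previous paragraph, a family has the same finite number $\rho$ of trails for each possible block, and the ordered adjacent pairs are exactly the images of $(C,C')$.

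Now restrict to the $n$th population. Each trail whose core lies in the population remains nonempty and connected. This holds because, up to permutations, there are only finitely many pairs of nodes to connect, so boundedly many extra individuals suffice. Assign the pair $(\psi C,\psi C')$ to the instance $\psi f$. By symmetry, every ordered adjacent pair is assigned to the same number $\kappa\ge1$ of instances.

Let a block have $d_t$ individuals of type $t$, and let $d=\sum_td_t$. Consider only types with $d_t>0$, and let $N_t$ count their individuals outside the context. The graph of a family is the tensor product of the Kneser graphs $KG(N_t,d_t)$, with each vertex repeated $\rho$ times. It is regular and connected.

The eigenvalues of $KG(N,s)$ are $(-1)^j\binom{N-s-j}{s-j}$ for $0\le j\le s$ [Lov79]. The constants belong to $j=0$, and the eigenspace for $j=1$ consists of the functions $B\mapsto\sum_{x\in B}u(x)$ with $\sum_xu(x)=0$. Relative to the degree, the $j$th eigenvalue has size $\Theta(N^{-j})$.

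Number the types so that type 1 maximizes $d_t/(N_t-d_t)$ for all large $n$. The least eigenvalue of a family's graph is then $-d_1/(N_1-d_1)$ times its degree. Each of its eigenvectors is a sum of $u(x)$ over the block, where $u$ sums to zero on each type. Every such function with $u$ supported on type 1 lies in this eigenspace. For an integer labeling $v$ of the family, it follows that

$$\mathcal E(v)=\sum_{(C_1,C_2)\text{ adjacent}}\Big[(N_1-d_1)\,v(C_1)v(C_2)+d_1v(C_1)^2\Big]\tag{10}$$

is a non-negative integer that vanishes exactly on this eigenspace.

*A divisibility test.* Choose a prime $m$ larger than $d$ and every $\alpha_t$. Let labels lie in $V=\{d_1-jm:0\le j\le d_1\}$.

If $m$ divides $N_1$, put $u=1-m$ on $N_1/m$ individuals of type 1 and $u=1$ on the rest of that type. This gives a labeling with $\mathcal E(v)=0$.

If $m$ divides no $N_t$, there is no such labeling. For if there were, each difference $u(x)-u(x')$ within a type would be a difference of labels, and so a multiple of $m$. Summing over $x'$ shows that $m$ divides $N_tu(x)$. Then $m$ divides $v(C)\prod_tN_t$, which contradicts $v(C)\equiv d_1\pmod m$.

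Each of the at most $d$ numbers $N_t$ is divisible by $m$ for exactly one residue of $n$ modulo $m$. So both cases occur infinitely often.

*The model.* Let each atom store a value in $V\cup\{\text{off}\}$ for every trail of the orbit that passes through it. Impose two requirements:

- the atoms of an instance agree on every trail they share;
- in $\psi f$, the trails $\psi C$ and $\psi C'$ are both off or both numbers.

An instance that violates a requirement gets the factor $2^{-N_1^R}$, for a large constant $R$. Otherwise, an instance $\psi f$ with two numbers gets the factor $2^{-N_1^{d+1}z}$, where $z$ is the corresponding summand of (10). All remaining factors are 1.

These factors can be realized with fixed positive rational potentials. Adding $j$ idle variables of type 1 raises a potential to a power that is a monic integer polynomial of degree $j$ in $N_1$. Every integer polynomial is an integer combination of these, so potentials that are powers of 2 suffice.

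The number of worlds, and the product of the factors other than penalties, are at most $2^{n^{O(1)}}$, with an exponent independent of $R$. For large $R$, the worlds violating a requirement therefore have total weight $o(1)$. The others have total weight at least 1. Among them the families are independent, and each family is either entirely off or entirely labeled. Hence, for a fixed atom of $C$,

$$P_n(\text{it stores off for }C)=\frac{1}{1+\sum_v2^{-\kappa N_1^{d+1}\mathcal E(v)}}+o(1).$$

There are $2^{O(n^d)}$ labelings. This probability thus tends to 1 along the $n$ for which $m$ divides no $N_t$, and it is at most $1/2+o(1)$ when $m$ divides $N_1$. □
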